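\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{booktabs}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\B}{\mathcal{B}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}

\title{Veto Smoothing: Optimal Robustness Certificates\\ for Networks with Structured Outputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Center smoothing certifies models whose outputs lie in a metric space. It bounds the effect of an input perturbation by $3\hat R$, or by $2\hat R$ if an NP-hard problem is solved exactly, where $\hat R$ is the radius of a ball of prescribed probability around the smoothed output. The first bound can approach $12R^*$, where $R^*\le\hat R$ is the radius of the smallest ball of that probability.
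We introduce \emph{veto smoothing}, which certifies $2R^*$ in polynomial time under an explicit condition on the smoothing parameters. Its guarantee, stated in terms of diameters, holds for every symmetric dissimilarity and needs no triangle inequality.
A second procedure certifies $\min\{3\hat R,4R^*\}$ with no condition on the parameters.
Among procedures that select a sample using pairwise distances, both constants are optimal: the best constant jumps from $2$ to $4$, and our condition locates the jump asymptotically.
\end{abstract}

\section{Introduction}

Small adversarial changes to an input can alter the prediction of a neural network~\cite{szegedy}. Randomized smoothing limits this effect by aggregating predictions on noisy copies of the input~\cite{lecuyer,cohen}. Class labels can be aggregated by a vote and real numbers by a median. For images, sets or sentences, often the only available structure is a function $d$ that compares two outputs. Given a model $f:\mathbb R^k\to(M,d)$, an input $x$ and a budget $\epsilon_1$, one then seeks a smoothed model $\hat f$ and a small $\epsilon_2$ such that, with high probability,
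\[
d(\hat f(x),\hat f(x'))\le\epsilon_2\qquad\text{when }\|x-x'\|_2\le\epsilon_1 .
\]

Kumar and Goldstein~\cite{kg} solved this problem for metric spaces with center smoothing. Their main theorem gives $\epsilon_2=(1+\beta)\hat R$. Here $\hat R$ is the radius of a ball around $\hat f(x)$ that holds a prescribed mass $p$ of the noisy outputs, and $\beta$ is the approximation factor of a minimum enclosing ball routine. The exact problem ($\beta=1$) is NP-hard~\cite{shenmaier}, and their algorithm for general metrics has $\beta=2$.

Besides the factor $\beta$, this certificate pays for its choice of center: $\hat R$ can be almost four times the radius $R^*$ of the smallest ball of mass $p$. It also depends on the triangle inequality, and becomes $\gamma(1+2\gamma)\hat R$ when that inequality holds only up to a factor $\gamma$.

\textbf{Our contributions:} We develop \emph{veto smoothing}. It draws two batches of noisy outputs, called candidates and voters, repeatedly deletes the farthest candidate--voter pair, and returns a random surviving candidate. Under a margin condition on the parameters, it certifies the smallest \emph{diameter} $D^*$ of a set of mass $p$, for any symmetric $d$ (Theorem~\ref{thm:veto}). In a metric space this is at most $2R^*$, which improves even on center smoothing with an exact center. For the perceptual distance used in~\cite{kg}, where $\gamma=2$, it replaces $10\hat R$ by $4R^*$.

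Without the margin condition, a second procedure certifies $\min\{\hat R,2R^*\}+2R^*$ (Theorem~\ref{thm:short}). This is strictly below $3\hat R$ unless $\hat R=R^*$, and it can be almost three times smaller. Table~\ref{tab} collects the bounds.

Finally, we determine the best constant $c$ for which a procedure that selects a sample from pairwise distances can certify $cR^*$. It is $2$ under our margin condition, and it is $4$ when the condition fails by a factor $1+o(1)$ (Theorem~\ref{thm:lower} and Corollary~\ref{cor}). The default experimental settings of~\cite{kg} lie in the second regime.

\begin{table}[t]
\centering\small
\begin{tabular}{llll}
\toprule
 & Pseudometric & $\gamma$-relaxed triangle inequality & Symmetric $d$\\
\midrule
\cite{kg}, exact center & $2\hat R$ & $2\gamma\hat R$ & none\\
\cite{kg}, polynomial time & $3\hat R$ & $\gamma(1+2\gamma)\hat R$ & none\\
Theorem~\ref{thm:veto}, margin condition & $2R^*$ & $2\gamma R^*$ & $D^*$\\
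Theorem~\ref{thm:short}, all parameters & $\min\{\hat R,2R^*\}+2R^*$ & $\gamma(\min\{\hat R,2\gamma R^*\}+2\gamma R^*)$ & none\\
\bottomrule
\end{tabular}
\caption{Certified output radii for the same noise, budget $\epsilon_1$ and mass $p$. Here $R^*\le \hat R$.}
\label{tab}
\end{table}

\textbf{Related Work:}
Center smoothing is the closest earlier result and, to our knowledge, the best previous certificate for general output metrics. It has been adapted to other noise distributions~\cite{schuchardt}. Median smoothing~\cite{chiang}, trimmed means and their clustered variant~\cite{rekavandi,figueiredo}, and higher-order certificates~\cite{zhang} require scalar or vector outputs.

Selecting the sample with the smallest median distance is a classical way to boost confidence~\cite{ny,hsu}. It lands within three radii of the center of a majority ball. We make two outputs agree without asking either to be that center. FriendlyCore~\cite{friendly} filters a dataset so that any two retained points have a common close neighbor, which doubles the diameter. Theorem~\ref{thm:short} uses this common-neighbor argument, as~\cite{kg} does, together with a nested quantile in the style of Rousseeuw and Croux~\cite{rc}. Theorem~\ref{thm:veto} avoids the doubling.

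Deleting pairs that disagree is the idea of the Boyer--Moore majority vote~\cite{bm}, and letting voters strike distant candidates appears in Plurality Veto~\cite{veto}. Lemma~\ref{lem:scan} is a form of the known comparative statics of stable matchings~\cite{gs}. The divergence in~\eqref{eq:profile} was used for certification in~\cite{dvijotham}. The new step is Lemma~\ref{lem:dom}, which compares two runs by exchanging the roles of candidates and voters.

\section{Preliminaries and Notations}

A \emph{dissimilarity} on a measurable space $M$ is a symmetric measurable function $d:M\times M\to[0,\infty)$ with $d(z,z)=0$. It is \emph{$\gamma$-relaxed} if $d(a,c)\le\gamma(d(a,b)+d(b,c))$ for all $a,b,c$. The case $\gamma=1$ is a pseudometric. Write $\B(z,r)=\{y: d(z,y)\le r\}$. Let $f:\mathbb R^k\to M$ be measurable, let $P_x$ be the density of $\mathcal N(x,\sigma^2I)$, and let $\mu_x$ be the law of $f(X)$ for $X\sim P_x$. We call $x'$ a \emph{neighbor} of $x$ if $\|x-x'\|_2\le\epsilon_1$. Samples are counted with multiplicity.

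Fix a margin $\Delta\in(0,1/2)$ and an error probability $\alpha\in(0,1/2)$. With $\Phi$ the standard normal CDF, set
\[
h=\epsilon_1/\sigma>0,\qquad q=\tfrac12+\Delta,\qquad p=\Phi\big(\Phi^{-1}(q)+h\big),\qquad \ell=\ln\frac q{1-q}.
\]
This is the same $p$ as in~\cite{kg}. At a given input $x$, define
\[
R(z)=\min\{r:\mu_x(\B(z,r))\ge p\},\qquad R^*=\inf_{z\in M}R(z),\qquad D^*=\inf\{\operatorname{diam}I:\mu_x(I)\ge p\}.
\]
If $d$ is $\gamma$-relaxed, then $D^*\le2\gamma R^*$. When the certification step of~\cite{kg} succeeds, its radius satisfies $\hat R\ge R(z_{\rm cs})\ge R^*$, where $z_{\rm cs}$ is the output of center smoothing.

A smoothing procedure uses fresh randomness on every run. A pair $(z,\epsilon_2)$ is \emph{valid} at $x$ if
\[
\P\big[d(z,\hat f(x'))>\epsilon_2\big]\le\alpha\qquad\text{for every neighbor $x'$ of $x$}.
\]
The procedure \emph{certifies} a bound $B$ if, with probability at least $1-\alpha$, the pair $(\hat f(x),\epsilon_2)$ that it computes is valid and $\epsilon_2\le B$. The attacker may thus choose $x'$ after seeing $\hat f(x)$, but not after seeing the noise drawn at $x'$. This is the order of quantifiers established by the proofs in~\cite{kg}, with $\alpha_1=\alpha_2=\alpha$. Our procedures never abstain.

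We use two standard inequalities. McDiarmid's inequality~\cite{mcdiarmid} states that if a function of at most $N$ independent variables changes by at most $1$ when one variable is changed, then each of its one-sided deviations of size $t$ from the mean has probability at most $e^{-2t^2/N}$. The Dvoretzky--Kiefer--Wolfowitz (DKW) inequality~\cite{massart} states that the empirical CDF of $n$ i.i.d.\ real variables is uniformly within $\zeta$ of the true CDF, except with probability $2e^{-2n\zeta^2}$.

\subsection{Gaussian Smoothing}

For neighbors $x,x'$, in either order, and any $\lambda\ge1$, Balle and Wang~\cite[Theorem 8]{balle} show that
\begin{equation}\label{eq:profile}
\int(P_{x'}-\lambda P_x)_+\le\delta(\lambda):=\Phi\Big(\frac h2-\frac{\ln\lambda}h\Big)-\lambda\,\Phi\Big(-\frac h2-\frac{\ln\lambda}h\Big).
\end{equation}
Hence $\mu_{x'}(E)\le\lambda\mu_x(E)+\delta(\lambda)$ for every measurable $E$. Put $\kappa=\exp(h\Phi^{-1}(q)+h^2/2)\geq 1$. Substitution gives
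\begin{equation}\label{eq:kappa}
\kappa(1-p)+\delta(\kappa)=1-q .
\end{equation}

\section{Veto Smoothing}

Center smoothing connects its two outputs through a third point that lies in two balls. We compare the outputs directly. Once all distant candidate--voter pairs have been dealt with, every surviving candidate is close to every surviving voter. If voters sufficiently outnumber candidates, then the surviving voters at $x$ dominate the surviving \emph{candidates at $x'$} in expectation, for every neighbor $x'$. The output at $x$ is therefore close to almost everything that may be returned at $x'$.

\begin{theorem}\label{thm:veto}
Let $d$ be any dissimilarity, and assume the margin condition
\begin{equation}\label{eq:margin}
\ell\ \ge\ h\Big(1+\frac h2+\sqrt{2\ln(8/\alpha)}\Big).
\end{equation}
For every $f$ and $x$, Algorithms~\ref{alg:smooth} and~\ref{alg:cert} certify $D^*$. In particular, they certify $2R^*$ if $d$ is a pseudometric and $2\gamma R^*$ if $d$ is $\gamma$-relaxed. Their running time, counting a call to $f$ or $d$ as one step, is polynomial in $1/\alpha$, $1/\Delta$ and $1/(1-p)$.
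\end{theorem}

A single noisy evaluation of $f$ is already stable to within $D^*$ when $1-q\le\alpha$. Condition~\eqref{eq:margin} tolerates far more outliers at high confidence or small $h$. For fixed $h$ it allows $1-q=\alpha^{o(1)}$ as $\alpha\to0$. For fixed $\alpha$ it allows $p\to1/2$ as $h\to0$.

\subsection{Computing $\hat f$}

Set $u=\sqrt{2\ln(8/\alpha)}$, $\lambda=e^{hu+h^2/2}$ and $\eta=q-\lambda(1-q)$. The number $\lambda$ is the ratio of voters to candidates. All lemmas are proved in the appendix.

\begin{lemma}\label{lem:par}
Under~\eqref{eq:margin}, we have $\delta(\lambda)\le\alpha\eta/8$, $\eta\ge\Delta/(u+2)$ and $\kappa\lambda\le1/(1-p)$.
\end{lemma}

For a positive integer $n$, let
\[
m=\lceil\lambda n\rceil,\quad s=\lceil\eta n/2\rceil,\quad N=\lceil\kappa n\rceil+\lceil\kappa m\rceil,\quad \omega=\frac\alpha{4n},\quad t=\sqrt{N\ln(1/\omega)}.
\]
Choose the least $n$ with $t\le\alpha\eta n/32$. Since $N\le6\kappa\lambda n$, we have $n=O(K\log K)$ for $K=\kappa\lambda/(\alpha\eta)^2$. Note that $t\ge\sqrt m\ge\sqrt n\ge1$ and $n+m\le N$. A one-sided deviation of size $t$ in McDiarmid's inequality has probability at most $\omega$.

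\begin{algorithm}[t]
\caption{Veto-Smooth}\label{alg:smooth}
\begin{algorithmic}
\STATE Draw $n$ candidates $C$ and $m$ voters $V$ independently from $\mu_x$.
\WHILE{more than $s$ candidates remain}
\STATE Delete both members of the farthest remaining candidate--voter pair.
\ENDWHILE
\STATE Return a uniformly random remaining candidate as $\hat f(x)$.
\end{algorithmic}
\end{algorithm}

To break ties, give each sample an independent uniform label in $[0,1]$. Pairs at equal distance are ordered by the sum of their labels and then, on a null event, by their indices.

Algorithm~\ref{alg:smooth} amounts to scanning all pairs from farthest to nearest and deleting a pair whenever both members are still present. For $D\ge0$, let $A_D$ and $T_D$ be the candidates and voters left after all pairs at distance greater than $D$ have been scanned, ignoring the stopping rule. Let $\nu_D(C,V)$ be the size of a maximum matching among these pairs. The definitions give three facts:
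\begin{itemize}
\item[(F1)] $d(a,v)\le D$ for all $a\in A_D$ and $v\in T_D$.
\item[(F2)] $|A_D|\ge n-\nu_D(C,V)$.
\item[(F3)] If $|A_D|\ge s$, the output is drawn uniformly from an $s$-element subset of $A_D$.
\end{itemize}

The scan is stable and monotone in the following sense.

\begin{lemma}\label{lem:scan}
Fix a finite bipartite graph and an order on its edges. Let $S(W)$ be the set of vertices that survive the scan when it starts from the vertex set $W$. Write $W_1\preceq W_2$ if every left vertex of $W_1$ is in $W_2$ and every right vertex of $W_2$ is in $W_1$.
\begin{itemize}
\item[(a)] $|S(W_1)\triangle S(W_2)|\le|W_1\triangle W_2|$ for all $W_1,W_2$.
\item[(b)] If $W_1\preceq W_2$, then $S(W_1)\preceq S(W_2)$.
\item[(c)] If $E$ is a set of vertices on one side, then replacing a vertex of $W$ by another vertex from its own side changes $|S(W)\cap E|$ by at most $1$.
\end{itemize}
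\end{lemma}

Primes refer to a run at $x'$. The next lemma is the central estimate.

\begin{lemma}\label{lem:dom}
For every neighbor $x'$ of $x$, every $D\ge0$ and every measurable $E\subseteq M$,
\[
\E|A'_D\cap E|\le\E|T_D\cap E|+2n\delta(\lambda)+2\sqrt n .
\]
\end{lemma}

\subsection{Certifying $\hat f$}

We need a threshold $D\le D^*$ at which $s$ candidates are likely to survive for every neighbor. Finding a large subset of small diameter is a clique problem, but by (F2) it is enough to bound a bipartite matching number. Algorithm~\ref{alg:cert} does this. Its answer is $0$ or one of the sampled distances, so it can be found by binary search and maximum matching computations.

\begin{algorithm}[t]
\caption{Veto-Certify}\label{alg:cert}
\begin{algorithmic}
\STATE Draw fresh batches $C_2,V_2$ of sizes $\lceil\kappa n\rceil,\lceil\kappa m\rceil$ independently from $\mu_x$.
\STATE Return $\epsilon_2=\min\{D\ge0:\ \nu_D(C_2,V_2)\le(1-p)N+t\}$.
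\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:cert}
With probability at least $1-2\omega$, the value $D$ returned by Algorithm~\ref{alg:cert} satisfies $D\le D^*$, and $\P[|A'_D|<s]\le\omega$ for a fresh run at any neighbor $x'$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:veto}]
Condition on a value $\epsilon_2=D$ with the properties in Lemma~\ref{lem:cert}. This does not affect the runs of Algorithm~\ref{alg:smooth}. For a fixed $y\in M$, define
\[
F(y)=M\setminus\B(y,D),\qquad\theta(y)=\E|T_D\cap F(y)|.
\]
Consider the $i$th candidate $c_i$ of the run at $x$, and condition on its value and label. By Lemma~\ref{lem:scan}(c), the count $|T_D\cap F(c_i)|$ has conditional mean at least $\theta(c_i)-1$, and it changes by at most $1$ when any other labeled sample is changed. By (F1), the count is zero if $c_i\in A_D$. McDiarmid's inequality therefore gives
\[
\P\big[c_i\in A_D\text{ and }\theta(c_i)>2t\big]\le\omega .
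\]
Since $x$ is its own neighbor, (F3) shows that $z=\hat f(x)$ belongs to $A_D$, except with probability $\omega$. A union bound over the candidates now gives $\theta(z)\le2t$. The total failure probability so far is at most $(n+3)\omega\le\alpha$.

Fix such a $z$ and any neighbor $x'$. By (F3) and Lemma~\ref{lem:dom} with $E=F(z)$,
\begin{align*}
\P\big[d(z,\hat f(x'))>D\big]
&\le\P\big[|A'_D|<s\big]+\frac{\E|A'_D\cap F(z)|}s\\
&\le\omega+\frac{4t+2n\delta(\lambda)}{\eta n/2}
\ \le\ \frac\alpha4+\frac\alpha4+\frac\alpha2 .
\end{align*}
Thus $(z,D)$ is valid and $D\le D^*$. The running time follows from Lemma~\ref{lem:par} and the choice of $n$.
\end{proof}

The output also stays near the bulk of the noisy predictions. Fix a set $I$ with $\mu_x(I)\ge p$ and finite diameter $D$. The number of voters in $I$ minus the number of candidates outside $I$ has mean at least $(2p-1)n\ge\eta n>t$, so it is positive except with probability $\omega$. At distances above $D$, a voter in $I$ can only be deleted together with a candidate outside $I$. Hence $T_D$ meets $I$. Also $\hat f(x)\in A_{\epsilon_2}\subseteq A_D$, except with probability $3\omega$. By (F1), with probability at least $1-\alpha$, the output is within $D$ of a point of $I$.

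\section{Relaxing the Margin Requirement}

The dependence on $\alpha$ in~\eqref{eq:margin} comes from the unbounded likelihood ratio of two Gaussians. The correctness proof used only the divergence bound $\delta$, identity~\eqref{eq:kappa}, and the inequalities $\kappa,\lambda\ge1$, $\eta>0$ and $\delta(\lambda)\le\alpha\eta/8$. Suppose instead that perturbations are measured in an arbitrary norm and that the noise has density proportional to $e^{-\|\cdot\|/\sigma}$. Then $\delta(e^h)=0$, and we may take $\lambda=\kappa=e^h$ and $1-q=e^h(1-p)$. Veto smoothing then certifies $D^*$ for \emph{every} $\alpha$, provided that $e^h(1+e^h)(1-p)<1$.

For Gaussian noise, we can drop~\eqref{eq:margin} by using the triangle inequality. A smoothed output plays two roles. At the perturbed input it needs a small median distance, and at the clean input it needs a small radius at level $p$. Center smoothing optimizes only the first. Algorithm~\ref{alg:short} shortlists by the first and then optimizes the second.

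The $\tau$-quantile of $n$ numbers is the $\lceil\tau n\rceil$th smallest. In this section, let $\zeta=\Delta/(4\kappa)$ and choose $n\ge2/\zeta$ with $(2n+3)e^{-(n-1)\zeta^2/2}\le\alpha$. A size $n=O(\zeta^{-2}\log\frac1{\zeta\alpha})$ suffices, and the algorithm computes $O(n^2)$ distances.

\begin{algorithm}[t]
\caption{Shortlist-Smooth and Certify}\label{alg:short}
\begin{algorithmic}
\STATE Draw $z_1,\dots,z_n$ independently from $\mu_x$.
\STATE For each $i$, let $a_i$ be the $\frac12$-quantile and $b_i$ the $(p-\zeta)$-quantile of $d(z_i,z_1),\dots,d(z_i,z_n)$.
\STATE Let $a$ be the $\frac12$-quantile of the $a_i$, and $b$ the $(p-\zeta)$-quantile of the $b_i$.
\STATE Choose $j$ to minimize $b_j$ over the shortlist $\{i:a_i\le a\}$.
\STATE Return $\hat f(x)=z_j$ and $\epsilon_2=\gamma(b_j+b)$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:short}
Let $d$ be $\gamma$-relaxed, and let $z_{\rm cs}$ be the point that center smoothing selects from the same sample, namely a $z_i$ with the least $a_i$. For all $h,\Delta,\alpha,f$ and $x$, Algorithm~\ref{alg:short} certifies
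\[
\gamma\big(\min\{R(z_{\rm cs}),D^*\}+D^*\big).
\]
For a pseudometric, this is at most $\min\{R(z_{\rm cs}),2R^*\}+2R^*\le\min\{3R(z_{\rm cs}),4R^*\}$.
\end{theorem}

The proof is in the appendix.

\section{Lower Bounds}

Call a procedure \emph{distance-based} if it draws a prescribed number of independent samples from $\mu_x$ and returns one of them, choosing its index by a possibly randomized function of the distance matrix. There is no limit on the sample size, on the running time, or on how $\epsilon_2$ is obtained. This class contains both of our procedures and, apart from abstention, the two selection rules implemented in~\cite{kg}. An isometry of the range of $f$ preserves distance matrices. If it carries $\mu_x$ to $\mu_{x'}$, it therefore carries the law of $\hat f(x)$ to the law of $\hat f(x')$.

\subsection{Center Smoothing}

A sharper analysis of the median-distance rule could not yield Theorem~\ref{thm:veto}.

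\begin{proposition}\label{prop:cs}
For every $p\in(1/2,1)$ and all small $\xi>0$, there is a metric instance with $R^*\le1$ on which the following hold as the sample size grows. With probability tending to $1$, the sample $z_{\rm cs}$ of least median distance has $3R(z_{\rm cs})\ge12-6\xi$. With probability tending to $1/2$, two runs at the same input select points at distance $4-2\xi$, if ties are broken by index.
\end{proposition}

The proof is in the appendix. On this instance Theorem~\ref{thm:short} certifies $4$, and Theorem~\ref{thm:veto}, when it applies, certifies $2$.

\subsection{The Optimal Constant}

Let $c^*=c^*(h,\Delta,\alpha)$ be the infimum of the constants $c$ such that some distance-based procedure certifies $cR^*$ for all input dimensions, metric spaces, models and inputs.

\begin{theorem}\label{thm:lower}
We always have $2\le c^*\le4$. If~\eqref{eq:margin} holds, then $c^*=2$. If there are a positive integer $k<1/(2\alpha)$ and a real $v\ge0$ with
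\begin{equation}\label{eq:hard}
\frac1{1+e^{hv+h^2/2}}+\Phi(v)^k\le1-p,
\end{equation}
then $c^*=4$, and no distance-based procedure certifies a constant multiple of $D^*$ for all dissimilarities.
\end{theorem}

\begin{proof}
The upper bounds are Theorems~\ref{thm:veto} and~\ref{thm:short}. For $c^*\ge2$, take $M=\mathbb R$, $f=\operatorname{sign}$ and $x=0$, so that $R^*\le1$. By symmetry, the output is uniform on $\{-1,1\}$. A second run at $x$ is at distance $2$ from the first with probability $1/2>\alpha$.

Now assume~\eqref{eq:hard}. Let $M=\{\pm e_1,\dots,\pm e_k,w\}$, with
\[
d(e_i,-e_i)=4,\qquad d(w,e_i)=1,\qquad d(w,-e_i)=3,
\]
and distance $2$ between all other distinct points. This is a metric: the triangles without $w$ have sides in $\{2,4\}$, and those with $w$ have sides $(1,1,2)$, $(1,3,2)$, $(1,3,4)$ or $(3,3,2)$. Define $f(y)=\operatorname{sign}(y_i)e_i$, where $i$ maximizes $|y_i|$, and let $x=(\epsilon_1/2,\dots,\epsilon_1/2)$.

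For $X\sim P_x$, the coordinates of $Y=X/\sigma$ are independent with law $\mathcal N(h/2,1)$. Given all their absolute values, $Y_i$ is negative with probability $1/(1+e^{h|Y_i|})$. Moreover, $\P[\max_i|Y_i|\le v+h/2]\le\Phi(v)^k$. By~\eqref{eq:hard}, the set $\{e_1,\dots,e_k\}\subseteq\B(w,1)$ has mass at least $p$. Thus $R^*\le1$ and $D^*\le2$.

The law $\mu_x$ is invariant under permutations of the indices. Hence there are a sign $\varsigma$ and a number $\pi\ge1/2$ such that each point $\varsigma e_i$ is returned at $x$ with probability $\pi/k$. Negating the $i$th coordinate of $x$ gives a neighbor $x'$, and $\mu_{x'}$ is the image of $\mu_x$ under the exchange of $e_i$ and $-e_i$. This exchange is an isometry of the range of $f$, so
\[
\P[\hat f(x')=-\varsigma e_i]=\pi/k\ge\frac1{2k}>\alpha .
\]
With probability $\pi>\alpha$, the output at $x$ therefore admits no valid certificate below $4$. This proves $c^*\ge4$. For the last claim, replace the distance $4$ by an arbitrarily large number.
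\end{proof}

The default settings of~\cite{kg} are $\Delta=0.05$, $\alpha=0.005$ and $h=1,1.5,2$. Take $k=99$ and $v=1.5$, so that $\Phi(v)^k<0.0011$. The left side of~\eqref{eq:hard} is then below $0.121$, $0.035$ and $0.008$ respectively, while $1-p$ exceeds $0.129$, $0.051$ and $0.016$. So the constant $4$ of Theorem~\ref{thm:short} is optimal in all three cases. For the same $\Delta$ and $\alpha$, condition~\eqref{eq:margin} holds when $h\le0.04$. At high confidence the two regimes meet (see the appendix for the proof).

\begin{corollary}\label{cor}
Fix $\Delta$, $H>0$ and $\xi\in(0,1)$, and let $h^*=\ell/\sqrt{2\ln(1/\alpha)}$. For all sufficiently small $\alpha$,
\[
c^*=2\quad\text{if }0<h\le(1-\xi)h^*,\qquad\qquad c^*=4\quad\text{if }(1+\xi)h^*\le h\le H .
\]
\end{corollary}

\section{Conclusion}

Pairwise distances alone suffice to certify twice the optimal radius under the margin condition, and four times the optimal radius in general. Neither constant can be lowered by a distance-based procedure. The threshold between them also marks where some form of the triangle inequality becomes necessary.

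Our results are theoretical, and we have not evaluated the procedures on trained networks. Veto smoothing uses a number of samples polynomial in $1/\alpha$, whereas center smoothing and Algorithm~\ref{alg:short} depend on it logarithmically. The lower bounds do not cover procedures that inspect the noise vectors, share randomness between runs, or construct new points of $M$. We leave open whether such access allows the constant $2$ in a wider range of parameters.

\appendix

\section{Proof of Lemma~\ref{lem:par}}

Condition~\eqref{eq:margin} says that $\ell-\ln\lambda\ge h$. Hence $\eta=q(1-\lambda e^{-\ell})\ge\frac12(1-e^{-h})$. Let $\phi$ be the density of a standard normal variable $Z$. For $w\ge0$ we have $\lambda\phi(u+w+h)=\phi(u+w)e^{-hw}$ and $\phi(u+w)\le e^{-u^2/2}\phi(w)$. Therefore
\[
\delta(\lambda)=\int_0^\infty\phi(u+w)(1-e^{-hw})\,dw\le\frac\alpha8\cdot\frac12\,\E\big[1-e^{-h|Z|}\big]\le\frac\alpha8\cdot\frac{1-e^{-h}}2\le\frac{\alpha\eta}8,
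\]
where we used Jensen's inequality and $\E|Z|\le1$.

Since $\ln\lambda=h(u+h/2)$ and $h\le\ell/(u+1+h/2)$, we also have $\ell-\ln\lambda\ge\ell/(u+1+h/2)$. Use this bound when $h\le1$, and use $\ell-\ln\lambda\ge h$ otherwise. As $\ell\ge4\Delta$, both cases give $\ell-\ln\lambda\ge4\Delta/(u+2)$. The inequality $1-e^{-y}\ge y/2$ on $[0,1]$ then yields $\eta\ge\Delta/(u+2)$.

Finally, $\lambda\le q/(1-q)$, and~\eqref{eq:kappa} gives $\kappa\le(1-q)/(1-p)$. \qed

\section{Proof of Lemma~\ref{lem:scan}}

It suffices to check (a) and (b) for the scan of one edge $ab$, with $a$ on the left.

(a) If both processes delete the pair, or neither does, the symmetric difference is unchanged. If exactly one does, then one endpoint was present in that process and absent from the other. That endpoint leaves the symmetric difference, and only the other endpoint can enter it.

(b) The inclusion on the left could fail only if $a\in W_1$ and the second process deletes the pair while the first does not. But then $b\in W_2$, so $b\in W_1$, and the first process does delete the pair. The inclusion on the right is symmetric.

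(c) Let $W_0$ be $W$ without the replaced vertex. Both starting sets arise from $W_0$ by adding one vertex on the same side. By (a) and (b), the two resulting changes in $|S(W_0)\cap E|$ both lie in $\{0,1\}$ or both lie in $\{-1,0\}$. They therefore differ by at most $1$. \qed

\section{Proof of Lemma~\ref{lem:dom}}

We first record a consequence of rejection sampling.

\begin{lemma}\label{lem:couple}
Let $P,Q$ be probability densities with $\int(P-\lambda Q)_+\le\delta$, and let $m\ge\lambda n$. One can couple $n$ i.i.d.\ points from $P$ with $m$ i.i.d.\ points from $Q$ so that all but $U$ of the former are copies of distinct members of the latter, where $\E U\le n\delta+\sqrt n$.
\end{lemma}

\begin{proof}
We may assume that the integral equals $\delta$ and that $\delta<1$. Write $P=(1-\delta)P_0+\delta P_1$, where $P_0,P_1$ are densities and $(1-\delta)P_0=\min\{P,\lambda Q\}$. Draw the $Q$-sample, and accept each of its points $y$ independently with probability $\frac nm\min\{P(y)/Q(y),\lambda\}\le1$. The number $J_1$ of accepted points is binomial with mean $n(1-\delta)$. Given $J_1$, these points are i.i.d.\ from $P_0$. Extend them by fresh draws to an infinite i.i.d.\ sequence from $P_0$.

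Now fill $n$ slots using independent coins. With probability $1-\delta$ a slot takes the next unused term of the sequence, and otherwise it takes a fresh draw from $P_1$. The slots are i.i.d.\ from $P$. The number $J_2$ of terms used is also binomial with mean $n(1-\delta)$, and we may take $U=n-\min\{J_1,J_2\}$. Both variances are at most $n$, so
\[
\E U\le n\delta+\sum_{i=1}^2\E(\E J_i-J_i)_+=n\delta+\frac12\sum_{i=1}^2\E|J_i-\E J_i|\le n\delta+\sqrt n.\qedhere
\]
\end{proof}

Apply Lemma~\ref{lem:couple} in the input space to couple $C'$ with $V$. Independently, apply it to couple $C$ with $V'$. Then $C$ is independent of $V$ and $C'$ is independent of $V'$, so each run has its correct law.

Identify each copy with its original. Form a bipartite graph with left side $C'\cup V$ and right side $C\cup V'$, whose edges are the pairs at distance greater than $D$. Give the vertices independent uniform labels, and order the edges by distance and label sum as before. Both quantities are symmetric in the two endpoints. Almost surely, this single order thus restricts to the scanning order of each run.

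For a vertex set $W$, let $g(W)$ count the left vertices of $S(W)$ whose values lie in $E$. Then
\[
g(C'\cup V')=|A'_D\cap E|,\qquad g(V\cup C)=|T_D\cap E| .
\]
The sets $W_1=(C'\cap V)\cup V'$ and $W_2=V\cup(C\cap V')$ satisfy $W_1\preceq W_2$. Applying parts (a), (b) and (a) of Lemma~\ref{lem:scan} in turn gives
\[
g(C'\cup V')\le g(W_1)+|C'\setminus V|\le g(W_2)+|C'\setminus V|\le g(V\cup C)+|C'\setminus V|+|C\setminus V'| .
\]
Each of the last two terms has mean at most $n\delta(\lambda)+\sqrt n$. Taking expectations proves the claim, because each expectation in its statement depends on the law of only one run. \qed

\section{Proof of Lemma~\ref{lem:cert}}

Suppose $D>D^*$, and choose $I$ with $\mu_x(I)\ge p$ and diameter at most $D$. Every pair at distance greater than $D$ has a member outside $I$. So $\nu_D(C_2,V_2)$ is at most the number of samples outside $I$, which exceeds $(1-p)N+t$ with probability at most $\omega$. Thus $\P[\epsilon_2>D]\le\omega$. Letting $D\downarrow D^*$ gives $\P[\epsilon_2>D^*]\le\omega$, which also holds trivially if $D^*=\infty$.

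Next let $\psi(D)=\E\,\nu_D(C_2,V_2)$, and call $D\ge0$ \emph{bad} if $\psi(D)>(1-p)N+2t$. Since $\psi$ is nonincreasing, the bad values form an initial interval. Changing one sample changes a matching number by at most $1$, so McDiarmid's inequality gives $\P[\epsilon_2\le D]\le\omega$ for every bad $D$. By a monotone limit, $\epsilon_2$ is bad with probability at most $\omega$.

Fix a value $D$ that is not bad, and a neighbor $x'$. Use Lemma~\ref{lem:couple} with ratio $\kappa$ to couple $C'$ with $C_2$ and, independently, $V'$ with $V_2$. Each point that is not a copy adds at most $1$ to the matching number. Using $N\le\kappa(n+m)+2$, then~\eqref{eq:kappa}, and then $(1-q)(1+\lambda)=1-\eta$, we obtain
\begin{align*}
\E\,\nu_D(C',V')&\le\psi(D)+(n+m)\delta(\kappa)+\sqrt n+\sqrt m\\
&\le\big(\kappa(1-p)+\delta(\kappa)\big)(n+m)+5t\\
&=(1-q)(n+m)+5t\ \le\ (1-\eta)n+6t .
\end{align*}
By McDiarmid's inequality and (F2), we have $|A'_D|\ge\eta n-7t\ge\eta n/2$, except with probability $\omega$. Since $|A'_D|$ is an integer, it is then at least $s$. \qed

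\section{Proof of Theorem~\ref{thm:short}}

Applying~\eqref{eq:profile} and~\eqref{eq:kappa} to the complement of a set $E$ shows that, for every neighbor $x'$,
\begin{equation}\label{eq:transfer}
\mu_x(E)\ge p-2\zeta\quad\Longrightarrow\quad\mu_{x'}(E)\ge q-2\kappa\zeta=\tfrac12+\tfrac\Delta2 .
\end{equation}
Let $\rho(y)$ be the least radius with $\mu_x(\B(y,\rho(y)))\ge p-2\zeta$. Consider three events in the run at $x$.
\begin{itemize}
\item[(E1)] Every ball centered at a sample point has empirical mass within $\zeta$ of its true mass.
\item[(E2)] The empirical CDF of $\rho(z_1),\dots,\rho(z_n)$ is uniformly within $\zeta$ of its true CDF.
\item[(E3)] $b\le D^*$.
\end{itemize}
For (E1), condition on the center and apply DKW with accuracy $\zeta/2$ to the other $n-1$ distances. Including the center changes an empirical mass by at most $1/n\le\zeta/2$. So (E1) fails with probability at most $2ne^{-(n-1)\zeta^2/2}$. By DKW, (E2) fails with probability at most $2e^{-2n\zeta^2}$. For (E3), a set of mass at least $p$ and diameter at most $D$ contains at least $(p-\zeta)n$ samples, except with probability $e^{-2n\zeta^2}$. Each of these has $b_i\le D$, so $b\le D$. Now let $D\downarrow D^*$. By the choice of $n$, all three events hold with probability at least $1-\alpha$. Assume that they do.

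\emph{Size.} By (E1), $\rho(z_i)\le b_i\le R(z_i)$ for all $i$. The shortlist contains the index of $z_{\rm cs}$, so $b_j\le R(z_{\rm cs})$. It has at least $n/2$ members and $p-\zeta>1/2$, so it also meets $\{i:b_i\le b\}$. Hence $b_j\le b\le D^*$, which gives the stated bound on $\epsilon_2$.

\emph{Validity.} Let $G=\{y:\rho(y)\le b\}$. At least $(p-\zeta)n$ samples lie in $G$, so $\mu_x(G)\ge p-2\zeta$ by (E2). Fix a neighbor $x'$. By~\eqref{eq:transfer}, the set $G$, the ball $\B(z_j,b_j)$, and every ball $\B(y,b)$ with $y\in G$ have $\mu_{x'}$-mass at least $\frac12+\frac\Delta2$. This exceeds $\frac12+\zeta$.

With probability at least $1-\alpha$, a fresh run at $x'$ satisfies its own version of (E1) and has at least half of its samples in $G$. Each such sample then has $a'_i\le b$, so $a'\le b$. The output $z'$ is on the shortlist, so $\B(z',b)$ has empirical mass at least $\frac12$ and $\mu_{x'}$-mass at least $\frac12-\zeta$. It must therefore meet $\B(z_j,b_j)$, and the relaxed triangle inequality gives $d(z_j,z')\le\gamma(b_j+b)$. \qed

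\section{Proof of Proposition~\ref{prop:cs}}

Let $\xi<\min\{1/6,\,2p-1,\,(1-p)/2\}$. Use the shortest-path metric of the following graph. A vertex $w$ is joined to $y_0,\dots,y_4$ by edges of length $1$. Edges of length $2-\xi$ join $v_1$ to $y_0,y_1,y_2$ and join $v_2$ to $y_0,y_3,y_4$. Put mass $\xi$ on each of $y_0,v_1,v_2$ and mass $(1-3\xi)/4$ on each of $y_1,\dots,y_4$. This law is $\mu_x$ for a function $f$ that is constant on suitable parallel slabs.

The ball $\B(w,1)$ has mass $1-2\xi>p$, so $R^*\le1$. Every ball of radius less than $2$ around a point $y_i$ has mass less than $1/2$. The ball $\B(v_i,2-\xi)$ has mass $(1+\xi)/2\in(1/2,p)$, and every other point of positive mass is at distance at least $4-2\xi$ from $v_i$. Thus $R(v_i)\ge4-2\xi$. By the law of large numbers, the selected point is $v_1$ or $v_2$ with probability tending to $1$. A measure-preserving isometry exchanges these two points, so they are equally likely, and $d(v_1,v_2)=4-2\xi$. \qed

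\section{Proof of Corollary~\ref{cor}}

If $h\le(1-\xi)h^*$, the right side of~\eqref{eq:margin} is at most $(1-\xi+o(1))\ell$ as $\alpha\to0$. So $c^*=2$.

For the other range, take $k=\lfloor1/(3\alpha)\rfloor$ and $v=\sqrt{2\ln(1/\alpha)}/(1+\xi/2)$. Then $\Phi(-v)=\alpha^{(1+\xi/2)^{-2}+o(1)}$, and so $\Phi(v)^k\le e^{-k\Phi(-v)}\to0$. For $h\ge(1+\xi)h^*$ we have
\[
hv\ge\ell':=\frac{1+\xi}{1+\xi/2}\,\ell>\ell .
\]
Now $1/(1+e^{\ell'})<1-q$, and $1-p\uparrow1-q$ as $h\downarrow0$. Hence there is an $h_0>0$, independent of $\alpha$, such that~\eqref{eq:hard} holds throughout $(1+\xi)h^*\le h\le h_0$ for small $\alpha$. On $h_0\le h\le H$, the left side of~\eqref{eq:hard} tends to $0$ uniformly, while $1-p$ stays bounded away from $0$. Theorem~\ref{thm:lower} gives $c^*=4$ in both cases. \qed

\end{document}
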